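# Information-Theoretic Generalization Bounds for Stochastic Gradient Descent with Feedback Virtual Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Virtual perturbation bounds for stochastic gradient descent (SGD) add Gaussian noise inside the proof. They trade the information left in the perturbed output against the total variance of the noise. Partohaghighi recently allowed the noise covariance to depend on the real SGD history, but not on the earlier virtual perturbations. We ask what this exclusion costs.

For every SGD problem and every variance budget $D$, we determine the least information attainable when the covariance may observe earlier perturbations. Up to universal constants it is $D^{-1}(\int_0^{\sqrt D}\sqrt{r(\delta)}\,d\delta)^2$, where $r$ is the rate–distortion function of the output. No unbiased perturbation does better by more than a constant factor. In dimension $d$, $\Theta(\log d\,\log\log d)$ rounds of feedback are sufficient, and in the worst case necessary, to come within a constant factor of this optimum.

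On one bounded smooth problem, every real-history covariance gives a bound of at least one, while feedback gives $O((\log n/n)^{1/3})$. Our lower bound on information also yields a sharper output-sensitivity penalty for every covariance rule, including fixed ones.

## 1 Introduction

### 1.1 Motivation

Suppose that an algorithm produces $W$ from a sample $S$ of size $n$, and that the loss is $R$-sub-Gaussian. Xu and Raginsky [1] proved that

$$|\mathrm{gen}(W,S)|\le\sqrt{2R^2I(W;S)/n}.\tag{1}$$

The output of SGD can determine the sample even when it generalizes well. For this reason, (1) is usually applied to a perturbed output, and the result depends on how well the perturbation is chosen.

### 1.2 Virtual Perturbations for SGD

Neu, Dziugaite, Haghifam and Roy [2] accompany the recursion $W_{t+1}=W_t-\eta_tG_t$ by a virtual path

$$\widetilde W_{t+1}=\widetilde W_t-\eta_tG_t+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\Sigma_t).$$

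For a $\mu$-smooth loss and $D=\mathbb E\sum_t\operatorname{Tr}\Sigma_t$, this gives

$$|\mathrm{gen}(W_T,S)|\le\sqrt{2R^2I(\widetilde W_T;S)/n}+\mu D.\tag{2}$$

The covariances in [2] are deterministic. Partohaghighi [3] lets $\Sigma_t$ depend on the real history $\mathcal H_{t-1}$ of iterates, minibatches and gradients.

### 1.3 Limitation: Noise That Cannot Observe Itself

The framework of [3] contains a second filtration, the augmented history

$$\mathcal G_{t-1}=\mathcal H_{t-1}\vee\sigma(\varepsilon_1,\dots,\varepsilon_{t-1}).$$

Covariances are not allowed to use it. This keeps the accumulated noise Gaussian given the real run, and hence symmetric. A symmetric perturbation moves away from zero at least as often as toward it, so it is poor at erasing a coordinate that reveals a training example.

### 1.4 Our Approach: Feedback from the Augmented History

We let $\Sigma_t$ depend on $\mathcal G_{t-1}$. Each increment is still conditionally Gaussian, and (2) still holds. The noise can now drive a component of the output toward zero with high probability, and compensate by occasionally amplifying it. Doing this at every scale turns out to be optimal.

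We measure feedback by *depth*, the number of successive blocks in which the noise is drawn and then observed. The rules of [2, 3] have depth one.

### 1.5 Contributions

- **The optimal trade-off.** Theorem 1 characterizes the least information at every budget and for every problem, up to universal constants.
- **The feedback required.** Theorem 2 shows that depth $m$ loses a worst-case factor $d^{\exp(-\Theta(1+m/\log d))}$, up to constants. The loss becomes bounded at depth $\Theta(\log d\log\log d)$.
- **Separation of the two histories.** Proposition 1 and Corollary 1 give a problem on which feedback succeeds and every real-history rule fails, even with exact mutual information.
- **Sharper bounds for SGD.** For nonexpansive population dynamics, Corollary 2 replaces the square-root covariance rule by Gaussian width. Theorem 3 replaces $\mu D$ in (2) by $O(\sqrt{R\mu D\,\mathsf I/n})$, where $\mathsf I$ is the information of the rule.

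**Organization.** Sections 2 and 3 give background and notation. Section 4 proves the limitation of real-history noise, and Section 5 defines depth. Section 6 proves the main theorems, and Sections 7 and 8 derive consequences. Sections 9 and 10 discuss scope and conclude. Three technical lemmas are proved in the appendices.

## 2 Related Work

### 2.1 Virtual Perturbation Analysis

Wang and Mao [4] sharpen the trajectory term of [2]. For Langevin dynamics, Wang et al. [5] optimize the noise covariance and obtain the square root of the gradient covariance. Haghifam et al. [6] show that isotropic Gaussian surrogates fail on certain convex problems. Our lower bounds use a different problem and cover all data-dependent covariances and every depth.

Peng et al. [7] shift the output using the whole training run. Such shifts are biased and incur a first-order penalty. We study the centered perturbations for which (2) holds.

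### 2.2 Rate–Distortion and Chaining

Rate–distortion generalization bounds appear in [8], and chained information bounds in [9, 10]. Liu [11] proves that the Gaussian width of a distribution is equivalent to its rate–distortion integral. Zadik [12] gives a Bayesian proof of the majorizing measure theorem through an area identity; see also [13].

Lemmas 2 and 3 adapt Zadik's argument to a prescribed law with side information, and we claim no novelty for them. Our contribution is to identify the truncated integral as the optimum of virtual perturbation and to determine the feedback needed to reach it.

### 2.3 Unbiased Compression

Safaryan, Shulgin and Richtárik [14] give worst-case trade-offs between bits and variance for unbiased compressors. Randomly retaining and reweighting multilevel differences is the debiasing method of McLeish [15] and Rhee and Glynn [16], which has also been applied to gradient compression [17]. Our construction implements that method by stopped Gaussian martingales, in the spirit of Skorokhod embedding.

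## 3 Preliminaries and Problem Setup

### 3.1 Data, Loss, and SGD Dynamics

All spaces are standard Borel, logarithms are natural, and $c,C$ denote positive universal constants. We write $N$ for a standard Gaussian vector in $\mathbb R^d$ and $\nu$ for a standard Gaussian scalar.

Let $S=(Z_1,\dots,Z_n)$ be i.i.d. For a differentiable loss $\ell$, put

$$L(w)=\mathbb E\ell(w,Z),\qquad L_S(w)=\frac1n\sum_i\ell(w,Z_i),\qquad \mathrm{gen}(W,S)=\mathbb E[L(W)-L_S(W)].$$

SGD takes the steps $W_{t+1}=W_t-\eta_tG_t$ for $t<T$. The step sizes are deterministic, and $G_t$ is the average gradient over an index set $J_t$. The seed $U=(W_1,J_1,\dots,J_{T-1})$ is independent of $S$. The output $X=W_T$ is a function of $(S,U)$, and we assume $\mathbb E\|X\|^2<\infty$.

### 3.2 Virtual Noise Rules

The real history $\mathcal H_{t-1}$ is generated by $W_1$ and by the indices, minibatches and gradients of the first $t-1$ steps. A *rule* may use private randomness $V$, independent of $(S,U)$. It may also append a fixed finite number of idle steps, during which SGD does not move. It sets

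$$\varepsilon_t=\Sigma_t^{1/2}N_t,\qquad Y=X+\sum_t\varepsilon_t.$$

Here the $N_t$ are i.i.d. standard Gaussian vectors independent of $(S,U,V)$, and $\Sigma_t\succeq0$ is measurable with respect to $\mathcal G_{t-1}\vee\sigma(V)$.

A *real-history rule* uses only $\mathcal H_{t-1}\vee\sigma(V)$. This class contains every covariance process of [3], including the prefix-observable ones, which must also be $\mathcal H_{t-1}$-measurable.

The *cost* and *information* of a rule are

$$\mathbb E\sum_t\operatorname{Tr}\Sigma_t=\mathbb E\|Y-X\|^2,\qquad \mathsf I=I(Y;S\mid U)\ge I(Y;S).$$

The information sum in the main theorem of [3] is an upper bound on $\mathsf I$. To see this, adjoin $U$ to the sample-independent randomness in its proof.

A rule of finite cost $D$ satisfies $\mathbb E[Y\mid S,U]=X$. Suppose that each $\ell(w,Z)$ is $R$-sub-Gaussian and each $\nabla\ell(\cdot,z)$ is $\mu$-Lipschitz. Then (1) and Taylor's inequality give

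$$|\mathrm{gen}(X,S)|\le\mathcal B:=\sqrt{2R^2\mathsf I/n}+\mu D.\tag{3}$$

### 3.3 Standard Tools

For a square-integrable random vector $X$, define

$$\omega(X)=\sup\mathbb E\langle X,N\rangle,\qquad \mathsf m_X(s)=\mathbb E\|X-\mathbb E[X\mid sX+N]\|^2.$$

The supremum defining the *Gaussian width* $\omega$ is over all couplings of $X$ and $N$. In $\mathsf m_X$, they are independent. Gluing couplings shows that $\omega$ is subadditive and continuous in $L^2$. We use the following facts.

**(F1) Donsker–Varadhan.** $\mathbb E_Pf\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^f$.

**(F2) I-MMSE [18].** The function $\mathsf m_X$ is nonincreasing, and $I(X;sX+N)=\int_0^su\,\mathsf m_X(u)\,du$.

**(F3) Kantorovich duality.** If $X$ has finite support, then

$$\omega(X)=\inf_\psi\Big\{\mathbb E\psi(X)+\mathbb E\max_x[\langle x,N\rangle-\psi(x)]\Big\},$$

where $x$ ranges over the support and $\psi$ over real functions on it.

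**(F4) Sudakov–Fernique [19].** If finite Gaussian families satisfy $\mathbb EA_i=\mathbb EB_i$ and $\mathbb E(A_i-A_j)^2\le\mathbb E(B_i-B_j)^2$ for all $i,j$, then $\mathbb E\max A_i\le\mathbb E\max B_i$.

**(F5) Gaussian smoothing.** If $Y=f(O)+\rho+\sigma N$ with $N$ independent of $(X,O,\rho)$, then $I(Y;X\mid O)\le\mathbb E\|\rho\|^2/(2\sigma^2)$. This follows from convexity of relative entropy, with reference law $\mathcal N(f(O),\sigma^2I_d)$.

## 4 Limitation of Real-History Virtual Perturbations

### 4.1 The Histogram Problem

Let $n\ge64$ and $d\ge n^7$, and let $Z$ be uniform on $[d]$. Put $\ell(w,z)=\phi(w_z)$, where $\phi(0)=0$. The derivative $\phi'$ equals $-1$ on $[0,1]$, vanishes outside $(-1,2)$, and interpolates linearly in between. The range of $\phi$ has length two, so we may take $R=\mu=1$.

Run one pass of SGD from $W_1=0$, with $J_t=\{t\}$ and $\eta_t=1/n$. Every coordinate stays in $[0,1]$. Hence

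$$X=\frac1n\sum_{i=1}^ne_{Z_i},\qquad \mathrm{gen}(X,S)=\frac{1-1/d}{n}.$$

The seed is constant. Every rule of cost at most one satisfies $\mathbb E\|Y\|^2\le2$.

### 4.2 Symmetric Noise Leaves the Sample Visible

**Lemma 1 (Coordinate test).** *In the histogram problem, suppose $\mathbb E\|Y\|^2\le2$, and let $q=\frac1n\sum_i\mathbb P(|Y_{Z_i}|\ge n^{-2})$. Then*

$$I(Y;S)\ge nq\log n-2/n.$$

*Proof.* For an independent copy $Z'$ of $Z$, Markov's inequality gives

$$\mathbb P(|Y_{Z'}|\ge n^{-2})\le2n^4/d\le2n^{-3}.$$

Apply (F1) with $f(y,z)=(\log n)\mathbf 1\{|y_z|\ge n^{-2}\}$ to obtain

$$I(Y;Z_i)\ge\mathbb P(|Y_{Z_i}|\ge n^{-2})\log n-2n^{-2}.$$

Independence of the $Z_i$ gives $I(Y;S)\ge\sum_iI(Y;Z_i)$. ∎

**Proposition 1 (Failure of real-history noise).** *In the histogram problem, every real-history rule has $\mathcal B\ge1$.*

*Proof.* This is immediate if the cost exceeds one. Otherwise, note that $Y-X$ is a centered Gaussian given $(S,V)$, and that $X_{Z_i}\ge1/n$. Thus $q\ge1/2$, and Lemma 1 gives $\mathsf I\ge n/2$. ∎

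The proposition concerns the exact mutual information. No choice of reference kernel can therefore improve it.

## 5 Feedback Virtual Perturbations

### 5.1 Feedback Depth

**Definition 1.** A rule has *depth at most $m$* if its steps can be split into $m$ deterministic consecutive blocks, possibly empty, such that each $\Sigma_t$ depends only on $\mathcal H_{t-1}$, on $V$, and on the perturbations in earlier blocks.

Let $\mathsf I_m(D)$ be the infimum of $\mathsf I$ over rules of depth at most $m$ and cost at most $D$. Put $\mathsf I_\infty(D)=\inf_m\mathsf I_m(D)$. The rules of depth one are exactly the real-history rules.

Let $\mathcal F_j$ be generated by $(S,U,V)$ and the perturbations in the first $j$ blocks. The sum $\zeta_j$ of the perturbations in block $j$ satisfies

$$\zeta_j\mid\mathcal F_{j-1}\sim\mathcal N(0,A_j)\tag{4}$$

for an $\mathcal F_{j-1}$-measurable matrix $A_j$.

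### 5.2 The Rate–Distortion Profile

**Definition 2.** For $\delta,D>0$, let

$$r(\delta)=\inf\{I(X;\widehat X\mid U):\mathbb E\|X-\widehat X\|^2\le\delta^2\},\qquad \Psi(D)=\frac1D\left(\int_0^{\sqrt D}\sqrt{r(\delta)}\,d\delta\right)^2.$$

The reproduction $\widehat X$ may be biased. Adding isotropic noise shows that $r(\delta)\le\frac d2\log(1+\mathbb E\|X\|^2/\delta^2)$, so $\Psi$ is finite. Since $r$ is nonnegative and nonincreasing,

$$r(\sqrt D)\le\Psi(D),\qquad \Psi(D/\lambda)\le\lambda\Psi(D)\quad(\lambda\ge1).\tag{5}$$

We will use the following approximations twice. Fix $\gamma>0$, and put $\delta_k=2^{-k}\sqrt D$ and $r_k=r(\delta_k)+\gamma$. From $(X,U)$ and fresh independent randomness for each $k\ge0$, generate $X_k$ with

$$\mathbb E\|X-X_k\|^2\le\delta_k^2,\qquad I(X;X_k\mid U)\le r_k.\tag{6}$$

The differences $\Delta_k=X_k-X_{k-1}$ satisfy $\|\Delta_k\|_{L^2}\le3\delta_k$. Integrating over the intervals $[\delta_k/2,\delta_k]$ gives

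$$\sum_{k\ge0}2^{-k}\sqrt{r_k}\le2\sqrt{\Psi(D)}+2\sqrt\gamma.\tag{7}$$

## 6 Main Theoretical Results

### 6.1 A Lower Bound for Every Unbiased Perturbation

**Lemma 2 (Area bound).** *For every square-integrable $X$, we have $\int_0^\infty\mathsf m_X(s)\,ds\le2\omega(X)$.*

The proof is in Appendix A.

**Lemma 3 (From estimation to rate–distortion).** *Let $O$ be any random element, let $N$ be independent of $(X,U,O)$, and put*

$$e(s)=\mathbb E\|X-\mathbb E[X\mid U,O,sX+N]\|^2.$$

*Then*

$$\sqrt{D\Psi(D)}\le\sqrt{D\,I(X;O\mid U)}+\frac1{\sqrt2}\int_0^\infty e(s)\,ds.$$

*Proof.* The function $f=\sqrt e$ is nonincreasing, and $e(s)\le d/s^2$. Let $s_\delta=\inf\{s:f(s)\le\delta\}$. For $s>s_\delta$, the posterior mean is feasible in the definition of $r(\delta)$. Apply the chain rule and (F2) conditionally, and let $s\downarrow s_\delta$. This gives

$$r(\delta)\le I(X;O\mid U)+\int_0^{s_\delta}uf(u)^2\,du.$$

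Because $uf(u)\le\int_0^uf$, the last integral is at most $\frac12(\int_0^{s_\delta}f)^2$. Therefore

$$\sqrt{r(\delta)}\le\sqrt{I(X;O\mid U)}+\frac1{\sqrt2}\int_0^\infty f(u)\mathbf 1\{f(u)>\delta\}\,du.$$

Integrate over $0<\delta<\sqrt D$ and use Tonelli's theorem. ∎

For constant $O$ we have $e\le\mathsf m_X$. The two lemmas then give

$$\Psi(D)\le2\omega(X)^2/D.\tag{8}$$

**Lemma 4 (Width under an unbiased channel).** *If $Y$ is square-integrable and $\mathbb E[Y\mid X]=X$, then for every $y\in\mathbb R^d$,*

$$\omega(X)^2\le2I(X;Y)\,\mathbb E\|Y-y\|^2.$$

*Proof.* Fix a coupling of $X$ and $N$, and take $Y$ conditionally independent of $N$ given $X$. Unbiasedness gives

$$\mathbb E\langle X,N\rangle=\mathbb E\langle Y-y,\mathbb E[N\mid Y]\rangle.$$

By (F1) with linear functions, $\|\mathbb E[N\mid Y]\|^2\le2D_{\rm KL}(P_{N\mid Y}\|P_N)$. Now apply Cauchy–Schwarz and $I(N;Y)\le I(X;Y)$. ∎

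**Proposition 2 (Converse).** *If $\mathbb E[Y\mid S,U]=X$ and $\mathbb E\|Y-X\|^2\le D$, then $I(Y;S\mid U)\ge\Psi(D)/15$.*

*Proof.* Write $\mathsf I=I(Y;S\mid U)\ge I(Y;X\mid U)$, and assume it is finite. Let $Y'$ be a conditionally independent copy of $Y$ given $(X,U)$. Then

$$\mathbb E[Y\mid X,U,Y']=X,\qquad \mathbb E\|Y-Y'\|^2\le2D.$$

Moreover, $I(X;Y'\mid U)\le\mathsf I$ and

$$I(X;Y\mid U,Y')\le I(X,Y';Y\mid U)=I(X;Y\mid U)\le\mathsf I.$$

Apply Lemmas 2 and 4 conditionally on $(U,Y')$, with center $y=Y'$, and average using Cauchy–Schwarz. For $O=Y'$ this yields

$$\int_0^\infty e(s)\,ds\le2\sqrt{2\mathsf I\cdot2D}=4\sqrt{\mathsf ID}.$$

Lemma 3 now gives $\Psi(D)\le(1+2\sqrt2)^2\,\mathsf I\le15\,\mathsf I$. ∎

### 6.2 Erasure by Gaussian Feedback

We need a multiplier that has mean one but is usually close to zero. For $a,b>0$ and independent standard Gaussians $\nu_j$, define

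$$M_0=1,\qquad M_j=M_{j-1}\big(1+a\nu_j\mathbf 1\{|M_{j-1}|<b\}\big).\tag{9}$$

**Lemma 5 (Stopped multiplier).** *There is a universal $a_0\in(0,1]$ such that the following holds for all $a\le a_0$, $b>0$ and $m\ge1$. With $F=\{|M_m|\ge b\}$ and $h=\exp(ma^2e^{-1/(2a^2)})$,*

$$\mathbb P(F)\le h/b,\qquad \mathbb E(M_m-1)^2\le5hb,\qquad \mathbb E[M_m^2\mathbf 1_{F^c}]\le b^{3/2}e^{-ma^2/10}.$$

The proof is in Appendix B.

**Proposition 3 (Construction).** *Let $K\ge1$ and $m\ge100K/a_0^2$ be integers, and put $h=\exp(100Ke^{-m/(200K)})$. Then*

$$\mathsf I_m(D)\le552h^2\Psi(D)+2d\,4^{-K}.$$

*Proof.* **Step 1: The perturbed output.** Take the approximations (6), and set

$$A=\sum_{k=0}^K2^{-k}\sqrt{r_k},\qquad b_k=\frac{2^k\sqrt{r_k}}A,\qquad a^2=\frac{100K}m.$$

These choices give

$$r_0\le A^2,\qquad b_k\le4^k,\qquad \sum_{k=1}^K4^{-k}b_k\le1,\qquad \sum_{k=1}^K\frac{r_k}{b_k}\le A^2.\tag{10}$$

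Let $M^1,\dots,M^K$ be processes (9) with thresholds $b_1,\dots,b_K$, and let $F_k$ be their stopping events. Take these processes and $N$ independent of one another and of all earlier variables. Define

$$Y=X+\sum_{k=1}^K(M_m^k-1)\Delta_k+\sqrt{D/d}\,N.\tag{11}$$

**Step 2: Realization at depth $m$.** Put $\lambda=D/(d(T-1+m))$. Use covariance $\lambda I_d$ during the real steps, and then generate $X_0,\dots,X_K$ using $V$. At idle step $j\le m$, put

$$v_j^k=aM_{j-1}^k\mathbf 1\{|M_{j-1}^k|<b_k\}\Delta_k$$

and use the covariance $\lambda I_d+\sum_kv_j^k(v_j^k)^\top$.

The resulting perturbation has the conditional law of $\sum_k\nu_j^kv_j^k+\sqrt\lambda N'$, where $N'$ is an independent standard Gaussian vector. After observing the perturbation, the rule samples $(\nu_j^k)_k$ from its conditional law given this sum, using a fresh part of $V$. It then updates the multipliers by (9). This reproduces the joint law of $(S,U,Y)$ in (11).

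The real steps and the first idle step form one block, and each later step forms its own. The depth is therefore at most $m$.

**Step 3: Cost.** The multipliers are independent and have mean one, so cross terms vanish. By Lemma 5 and (10),

$$\mathbb E\|Y-X\|^2\le D+\sum_{k=1}^K5hb_k\cdot9\cdot4^{-k}D\le46hD.$$

**Step 4: Information.** Rewrite (11) as

$$Y=X_0+\sum_kM_m^k\mathbf 1_{F_k}\Delta_k+\rho+\sqrt{D/d}\,N,\qquad \rho=X-X_K+\sum_kM_m^k\mathbf 1_{F_k^c}\Delta_k.$$

Lemma 5 and $b_k\le4^k$ give

$$\|\rho\|_{L^2}\le\sqrt D\Big(2^{-K}+3e^{-5K}\sum_{k=1}^K2^{k/2}\Big)\le2^{1-K}\sqrt D.$$

Let $\mathbf M$ collect the multipliers. Let $Q$ consist of $X_0$ and the pairs $(X_{k-1},X_k)$ for which $F_k$ occurs. The output $Y$ depends on $S$ only through $(X,U)$, and $\mathbf M$ is independent of $(X,U)$. Hence

$$\mathsf I=I(Y;X\mid U)\le I(Q;X\mid U,\mathbf M)+I(Y;X\mid U,\mathbf M,Q).$$

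The $X_k$ are conditionally independent given $(X,U)$, and $r_{k-1}\le r_k$. The first term is thus at most

$$r_0+2\sum_k\mathbb P(F_k)r_k\le3hA^2.$$

By (F5), the second is at most $2d\,4^{-K}$. Using (7) and letting $\gamma\downarrow0$, we obtain

$$\mathsf I_m(46hD)\le12h\Psi(D)+2d\,4^{-K}.$$

Replace $D$ by $D/(46h)$ and apply (5). ∎

### 6.3 A Lower Bound on Depth

Erasure makes fractional moments small. The next lemma, proved in Appendix B, limits how much one Gaussian step can reduce them.

**Lemma 6 (Fractional moments).** *There is a universal $\beta_0\in(0,1/2]$ such that, for all $0<\beta\le\beta_0$, $x\in\mathbb R$ and $\sigma\ge0$,*

$$\mathbb E|x+\sigma\nu|^{1-\beta}\ge|x|^{1-\beta}\exp\Big(-\frac{16\beta}{\log(1/\beta)}\Big).$$

**Proposition 4 (Shallow feedback).** *In the histogram problem, let $m\ge1$ and $\beta=\beta_0e^{-64m/\log n}$. Then*

$$\mathsf I_m(1)\ge\frac{n^\beta\log n}{32}-\frac2n.$$

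*Proof.* Fix a rule of depth at most $m$ and cost at most one. Let $\mathcal E$ be the event that the $Z_i$ are distinct, so that $\mathbb P(\mathcal E)\ge1/2$. Let $\iota$ be an independent uniform index in $[n]$, and put $H=nY_{Z_\iota}\mathbf 1_{\mathcal E}$. With $q$ as in Lemma 1,

$$\mathbb EH^2\le n\,\mathbb E\|Y\|^2\le2n,\qquad \mathbb P(|H|\ge1/n)\le q.$$

On $\mathcal E$, equation (4) expresses $H$ as $1$ plus $m$ conditionally centered Gaussian increments. Applying Lemma 6 to each increment gives

$$\mathbb E|H|^{1-\beta}\ge\frac12\exp\Big(-\frac{16m\beta}{\log(1/\beta)}\Big)\ge\frac12n^{-\beta/4}.$$

On the other hand, splitting at $|H|=1/n$ and applying Hölder's inequality gives

$$\mathbb E|H|^{1-\beta}\le n^{-(1-\beta)}+(2n)^{(1-\beta)/2}q^{(1+\beta)/2}.$$

Since $n\ge64$ and $\beta\le1/2$, the first term is at most $\frac14n^{-\beta/4}$. It follows that

$$(2nq)^{(1+\beta)/2}\ge\tfrac14n^{3\beta/4},$$

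and hence $nq\ge n^\beta/32$. Lemma 1 completes the proof. ∎

### 6.4 The Optimal Trade-Off and Its Depth

**Theorem 1 (Optimal virtual noise).** *For every SGD problem with square-integrable output and every $D>0$,*

$$\frac1{15}\Psi(D)\le\mathsf I_\infty(D)\le552\,\Psi(D).$$

*Proof.* The lower bound is Proposition 2. For the upper bound, let $m\to\infty$ in Proposition 3, so that $h\to1$, and then let $K\to\infty$. ∎

**Theorem 2 (Optimal feedback depth).** *Let $\kappa(d,m)$ be the supremum of*

$$\frac{1+\mathsf I_m(D)}{1+\mathsf I_\infty(D)}$$

*over all $D>0$ and all SGD problems in dimension $d$ with square-integrable output. For all sufficiently large $d$ and all $m\ge1$,*

$$c\,d^{\,c\exp(-Cm/\log d)}\le\kappa(d,m)\le C\,d^{\,C\exp(-cm/\log d)}.$$

*In particular, the depth needed to keep $\kappa(d,m)$ bounded as $d\to\infty$ is $\Theta(\log d\log\log d)$.*

*Proof.* For the upper bound, take $K=\lceil\log_2d\rceil$, so that $2d\,4^{-K}\le1$. If $m\ge100K/a_0^2$, combine Propositions 2 and 3.

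For smaller $m$, use isotropic noise of total covariance $(D/d)I_d$. Conditioning on $X_0$ and using (F5) and (5) gives

$$\mathsf I_m(D)\le r(\sqrt D)+d/2\le15\,\mathsf I_\infty(D)+d/2.$$

This suffices, because $m/\log d$ is bounded in this range and $C$ can be enlarged.

For the lower bound, take the histogram problem with $n=\lfloor d^{1/7}\rfloor$. Its output lies in the simplex, so $\omega(X)\le\mathbb E\max_jN_j\le\sqrt{2\log d}$. By Theorem 1 and (8),

$$\mathsf I_\infty(D)\le C(\log d)/D.\tag{12}$$

Compare (12) at $D=1$ with Proposition 4, using $\log n\ge(\log d)/8$.

Finally, if $m\ge c^{-1}\log d\log\log d$, the upper bound is at most $Ce^C$. If $m\le(2C)^{-1}\log d\log\log d$, the lower bound is at least $ce^{c\sqrt{\log d}}$. ∎

## 7 Special Cases and Comparison with Existing Bounds

### 7.1 Separation of the Two Histories

**Corollary 1.** *In the histogram problem with $d=n^7$, some rule of depth $O(\log n\log\log n)$ has*

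$$\mathcal B\le C(\log n/n)^{1/3}.$$

*Proof.* By Theorem 2 and (12), there is a rule of this depth with cost at most $D$ and $\mathsf I\le C(1+(\log n)/D)$. Take $D=(\log n/n)^{1/3}$ in (3). ∎

By Proposition 1, every real-history rule has $\mathcal B\ge1$ on the same SGD run.

### 7.2 Gaussian Width in Place of the Square-Root Rule

Let $\bar g=\nabla L$, and assume that the deviations $\chi_t=G_t-\bar g(W_t)$ are square-integrable.

**Corollary 2 (Pathwise bound).** *Suppose that $W_1$ is deterministic and each map $w\mapsto w-\eta_t\bar g(w)$ is 1-Lipschitz. Then*

$$\mathsf I_\infty(D)\le\frac{1104}D\Big(\sum_{t<T}\eta_t\,\omega(\chi_t)\Big)^2.$$

*Proof.* Let $f$ be 1-Lipschitz and let $W$ have finite support. For every $\psi$ and every coupling of $W$ with $N$,

$$\mathbb E\langle f(W),N\rangle\le\mathbb E\psi(W)+\mathbb E\max_x[\langle f(x),N\rangle-\psi(x)].$$

By (F4), replacing $f(x)$ by $x$ can only increase the right side. Thus (F3) gives $\omega(f(W))\le\omega(W)$. Approximation in $L^2$ removes the support assumption.

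Subadditivity now yields $\omega(W_{t+1})\le\omega(W_t)+\eta_t\omega(\chi_t)$. Since $\omega(W_1)=0$, the claim follows from (8) and Theorem 1. ∎

The Lipschitz condition holds when $L$ is convex and $\mu$-smooth and $\eta_t\le2/\mu$.

For comparison, put $C_t=\mathbb E\chi_t\chi_t^\top$. By Cauchy–Schwarz, the gradient-deviation term in the fixed-covariance bounds of [2, 3] satisfies

$$\sum_t\eta_t^2\operatorname{Tr}(\Sigma_t^{-1}C_t)\ge\frac1D\Big(\sum_t\eta_t\operatorname{Tr}C_t^{1/2}\Big)^2.$$

Cauchy–Schwarz in an eigenbasis of $C_t$ also gives $\omega(\chi_t)\le\operatorname{Tr}C_t^{1/2}$. So Corollary 2 is never worse by more than a constant factor, and it has no gradient-sensitivity term. If $\chi_t$ is a uniformly random signed coordinate vector, then $\operatorname{Tr}C_t^{1/2}=\sqrt d$, whereas $\omega(\chi_t)\le\sqrt{2\log(2d)}$.

## 8 Controlling the Output-Sensitivity Penalty

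The output penalty of [3] equals $|\mathrm{gen}(X,S)-\mathrm{gen}(Y,S)|$. Under global smoothness, it is bounded there by $\mu D$. Proposition 2 shows that a single perturbation with little information forces $X$ to be compressible at all finer scales. Stochastic chaining [9, 10] converts this into a new bound on the penalty.

**Theorem 3 (Information controls the penalty).** *Suppose that each $\ell(w,Z)$ is $R$-sub-Gaussian and each $\nabla\ell(\cdot,z)$ is $\mu$-Lipschitz, with $R,\mu>0$. Every rule of cost at most $D$ and information $\mathsf I$ satisfies*

$$|\mathrm{gen}(X,S)-\mathrm{gen}(Y,S)|\le72\sqrt{R\mu D\,\mathsf I/n}.$$

*Consequently,*

$$|\mathrm{gen}(W_T,S)|\le\big(\sqrt2R+72\sqrt{R\mu D}\big)\sqrt{\mathsf I/n}.\tag{13}$$

*Proof.* For a unit vector $v$ and $u>0$, smoothness gives

$$\left|\partial_v\ell(w,z)-\frac{\ell(w+uv,z)-\ell(w-uv,z)}{2u}\right|\le\frac{\mu u}2.$$

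Sub-Gaussian parameters are subadditive. By Hoeffding's lemma, $\partial_v\ell(w,Z)$ therefore has parameter at most $R/u+\mu u/2$, whose minimum is $\tau=\sqrt{2R\mu}$.

Put $\Phi=L-L_S$. Integrating along a segment shows that $\Phi(w)-\Phi(w')$ is centered and $\tau\|w-w'\|/\sqrt n$-sub-Gaussian. For a square-integrable random pair $(P,P')$, apply (F1) to

$$\lambda(\Phi(P)-\Phi(P'))-\frac{\lambda^2\tau^2}{2n}\|P-P'\|^2$$

and optimize over $\lambda\in\mathbb R$. This gives

$$|\mathbb E[\Phi(P)-\Phi(P')]|\le\tau\|P-P'\|_{L^2}\sqrt{2I(P,P';S\mid U)/n}.\tag{14}$$

Take the approximations (6), independent of $Y$ given $(S,U)$. Since $r(\sqrt D)\le\mathsf I$, the pair $(Y,X_0)$ has information at most $2\mathsf I+\gamma$. Its $L^2$ distance is at most $2\sqrt D$. The pair $(X_{k-1},X_k)$ has information at most $2r_k$ and distance at most $3\delta_k$.

The gradient of $\Phi$ is $2\mu$-Lipschitz and square-integrable at the origin, so $\mathbb E\Phi(X_k)\to\mathbb E\Phi(X)$. Sum (14) along $Y,X_0,X_1,\dots$, apply (7), and let $\gamma\downarrow0$. The penalty is then at most

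$$\tau\sqrt{D/n}\,\big(4\sqrt{\mathsf I}+12\sqrt{\Psi(D)}\big).$$

Proposition 2 and $\sqrt2(4+12\sqrt{15})<72$ prove the first claim. Applying (1) to $Y$ gives (13). ∎

For the rules of [3], $\mathsf I$ may be replaced by that paper's information sum. When $\mathsf I\le n$, the arithmetic–geometric mean inequality shows that (13) is at most a constant times (3).

The gain can be polynomial. If $\mathsf I\le A/D$ is attainable for every $D$, optimizing (3) gives order $(R^2\mu A/n)^{1/3}$. Taking $D=R/\mu$ in (13) gives order $(R\mu A/n)^{1/2}$.

## 9 Discussion: Feedback and Predictability

### 9.1 Why the Iterated Logarithm Appears

Gaussian increments are unbounded, so the multiplier (9) can cross zero. Each step increases its expected absolute value by a relative amount of roughly $e^{-1/(2a^2)}$, and this increase is lost efficiency. Erasure to precision $1/d$ takes order $(\log d)/a^2$ steps. Keeping the total loss bounded leads to $a^{-2}$ of order $\log\log d$. Proposition 4 shows that no other covariance rule avoids this cost.

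### 9.2 What Remains Open

The optimal rule depends on the law of the output and uses idle steps and private randomness. It is a proof device, and we do not claim that it can be computed efficiently. The lower bounds grant the same resources to every competing rule.

The constants are not sharp, and we have no formula for $\mathsf I_1(D)$ on an individual problem. Our budget is the trace that arises from global smoothness. Budgets weighted by a data-dependent Hessian, and biased shifts as in [7], are not covered.

## 10 Conclusion

The choice between the real and the augmented history determines how much information virtual noise can remove. With the real history alone, the smoothness bound can fail for every covariance. With the augmented history, Gaussian increments attain the best trade-off available to any unbiased perturbation, up to constants. That trade-off is a truncated rate–distortion integral, and reaching it takes $\Theta(\log d\log\log d)$ rounds in the worst case.

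## Appendix A: Proof of the Area Bound

*Proof of Lemma 2.* We add a Kantorovich potential to the argument of [12]. Suppose first that $X$ has finite support. Fix a function $\psi$ on the support, take $N$ independent of $X$, and define

$$F(s)=\max_x\Big\{\langle x,N\rangle-\psi(x)-\frac s2\|x-X\|^2\Big\}.$$

Expanding the square shows that a maximizer $\widehat X_s$ can be chosen as a function of $sX+N$. The function $F$ is piecewise affine, with derivative $-\frac12\|\widehat X_s-X\|^2$ almost everywhere. For large $s$, it equals $\langle X,N\rangle-\psi(X)$. Therefore

$$\frac12\int_0^\infty\mathsf m_X(s)\,ds\le\mathbb E[F(0)-F(\infty)]=\mathbb E\max_x[\langle x,N\rangle-\psi(x)]+\mathbb E\psi(X).$$

Taking the infimum over $\psi$ and using (F3) proves the finite case.

In general, choose finitely valued functions $X^{(j)}$ of $X$ that converge to $X$ in $L^2$. For fixed $s$, the law of $(X,sX^{(j)}+N)$ converges in total variation to that of $(X,sX+N)$. Hence the minimum mean-square error for estimating any fixed bounded function of $X$ converges. The square root of this error is 1-Lipschitz in the target with respect to $L^2$, so truncation gives $\mathsf m_{X^{(j)}}(s)\to\mathsf m_X(s)$. Fatou's lemma and continuity of $\omega$ finish the proof. ∎

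## Appendix B: Proofs of the Scalar Gaussian Lemmas

### B.1 The Stopped Multiplier

*Proof of Lemma 5.* If $b\le1$, then $M_j\equiv1$ and all claims hold. Assume $b>1$.

Let $\varphi$ be the standard Gaussian density. Two applications of Mills' inequality give $\mathbb E(\nu-t)_+\le\varphi(t)/t^2$ for $t>0$. Thus, for $a\le1$,

$$\mathbb E|1+a\nu|=1+2a\,\mathbb E(\nu-1/a)_+\le1+a^2e^{-1/(2a^2)}.$$

It follows that $\mathbb E|M_m|\le h$. Markov's inequality gives $\mathbb P(F)\le h/b$.

Before stopping, the next value is conditionally Gaussian with mean in $(-b,b)$ and standard deviation at most $b$. Log-concavity of the Gaussian tail gives

$$\mathbb P(\nu>t+u\mid\nu>t)\le\mathbb P(|\nu|>u),\qquad t,u\ge0.$$

Given the past and an exit at the current step, the overshoot is therefore stochastically dominated by $b|\nu|$. The conditional second moment of the exit value is at most $b^2\mathbb E(1+|\nu|)^2\le4b^2$. Consequently,

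$$\mathbb EM_m^2\le b\,\mathbb E|M_m|+4b^2\mathbb P(F)\le5hb.$$

Since $\mathbb EM_m=1$, this proves the second claim.

For all real $x$, we have $|1+x|^{1/2}\le1+x/2-x^2/8+C|x|^3$. Hence $\mathbb E|1+a\nu|^{1/2}\le e^{-a^2/10}$ for all $a$ below a universal $a_0$. On $F^c$ the process has never stopped, so

$$M_m^2\mathbf 1_{F^c}\le b^{3/2}\prod_{j=1}^m|1+a\nu_j|^{1/2}.$$

Taking expectations proves the third claim. ∎

### B.2 Fractional Moments

*Proof of Lemma 6.* The cases $x=0$ and $\sigma=0$ are trivial. By scaling and symmetry, assume $x=1$. Put $\Lambda=\log(1/\beta)$ and $B=|1+\sigma\nu|$.

Suppose that $\sigma\ge2$. Then $B$ stochastically dominates $|\sigma\nu|$, and hence $2|\nu|$. Since $\mathbb E\log|\nu|=-0.635\ldots>-\log2$, Jensen's inequality gives $\mathbb EB^{1-\beta}\ge1$.

Now suppose that $\sigma<2$. For $u\ge0$,

$$u^{1-\beta}\ge u-\beta u\log u\ge u-\beta(u^2-u).$$

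Using $\mathbb EB^2=1+\sigma^2$ and $\mathbb EB=1+2\mathbb E(\sigma\nu-1)_+$, we obtain

$$\mathbb EB^{1-\beta}\ge1+2\mathbb P(\nu\ge2/\sigma)-\beta\sigma^2.\tag{15}$$

If $\sigma^2\le8/\Lambda$, the right side is at least $1-8\beta/\Lambda\ge e^{-16\beta/\Lambda}$ for small $\beta$. If $8/\Lambda<\sigma^2<4$, then

$$\mathbb P(\nu\ge2/\sigma)\ge\mathbb P\big(\nu\ge\sqrt{\Lambda/2}\big)=\beta^{1/4+o(1)}\qquad(\beta\downarrow0).$$

This exceeds $2\beta$ once $\beta$ is below a universal constant, and the right side of (15) is then at least one. ∎
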